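\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}

\newcommand{\OSSA}{\texttt{OSSA}}
\newcommand{\GPA}{\texttt{GPA}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\transport}{\mathrm{transport}}

\title{A Short Proof for Online Allocation with Unknown Shared Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relief agencies and vaccination programs move stock to local sites ahead of demand, often without knowing when the central supply will run out.
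Neoh, Choo, Yue and Tambe modeled this task as the \emph{Online Shared Supply Allocation} (\OSSA{}) problem.
They showed that their policy \GPA{} has the optimal competitive ratio $4/3$, with an additive error that does not grow with the supply.
We give a one-page proof of this guarantee, for the same policy and with a slightly smaller additive error.
The original proof derives one ratio for runs that empty the hub and another for runs that do not.
Ours charges the cost of every run in the same way to the units that the offline optimum ships or loses.
It needs no induction: we look at the last delivery and the last stockout at each site, and then complete a square.
\end{abstract}

\section{Introduction}

A clinic can give only the vaccines it has on hand, and a relief center can distribute only the goods that have already reached it \cite{RSL17,BB08}.
Whoever supplies such sites must therefore ship early.
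If the central stock can run out without warning, early shipping carries a risk of its own, since a unit sent to a remote site today could have been used more cheaply elsewhere tomorrow.

Neoh, Choo, Yue and Tambe \cite{NCYT26} captured this tension in the \emph{Online Shared Supply Allocation} (\OSSA{}) problem (Definition~\ref{def:ossa}).
Their policy \GPA{} limits the deliveries to each site $i$ to roughly a fraction $\gamma_i$ of the demand seen there so far.
Their main result \cite[Theorem~5]{NCYT26} is that, for suitable fractions, \GPA{} pays at most $4/3$ times the offline optimum $\OPT$, plus a term that depends on neither the supply nor the horizon.

\medskip\noindent\textbf{Relation to the prior proof.}
The only earlier proof we know is the one in \cite{NCYT26}, which uses seven lemmas.
It bounds the cumulative deliveries from above and below by two inductions, the second of which has a strengthened hypothesis and four cases.
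It then derives one competitive ratio site by site when the hub keeps some stock, derives another from aggregate cost gaps when it does not, and balances the two with a parameter.

\medskip\noindent\textbf{Our contributions.}
We prove the theorem from two short lemmas, one for transport and one for unmet demand.
The savings come from two steps.

\begin{itemize}
\item \textbf{One charging scheme for all runs:}
Up to an additive term, \GPA{} loses no more in total than what $\OPT$ loses plus a fraction $1-\gamma_i$ of what $\OPT$ ships to each site $i$ (Lemma~\ref{lem:unmet}).
Whether the hub runs out matters only inside this count of units.
Costs are then compared once, using no structure of $\OPT$ beyond feasibility.

\item \textbf{The last stockout in place of the induction:}
We need no invariant that bounds deliveries from below.
If the hub still has stock, a site runs short only when its threshold blocked a request one step earlier.
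Applied to the last stockout, this observation bounds the site's entire loss.
\end{itemize}

Appendix~\ref{sec:proofs} contains the proofs, which rely on no outside result.

\section{Model}

\textbf{Notation.}
We keep the notation of \cite{NCYT26}, including $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$.

\begin{definition}[The \OSSA{} problem \cite{NCYT26}]
\label{def:ossa}
A hub holding $s\in\mathbb{N}$ units serves $n$ sites during steps $t=1,\dots,T$.
The online algorithm knows neither $s$ nor $T$.
One shipment to site $i$ carries up to $c_i\geq 1$ units and costs $w_i\geq 0$, however full it is.
The demand $d_i^t\in\mathbb{N}$ at site $i$ never exceeds a known bound $b_i$, and demand that cannot be served on arrival is lost at a price of $p\geq0$ per unit.
If site $i$ begins step $t$ with stock $k_i^t$ and receives $\ell_i^t$ units in that step, the total cost is
\begin{equation}
\sum_{i\in[n]}\sum_{t=1}^{T}\left(w_i\left\lceil\frac{\ell_i^t}{c_i}\right\rceil+p\,(d_i^t-k_i^t)_+\right).
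\end{equation}
\end{definition}

\noindent\textbf{Online order of events.}
Step $t$ has three stages.
\begin{enumerate}
\item \textbf{Demand:} Each site serves as much of $d_i^t$ as it can and is left with $r_i^t=(k_i^t-d_i^t)_+$.
\item \textbf{Replenishment:} The algorithm places requests, which the hub fills as long as its supply lasts.
\item \textbf{Update:} The delivery $\ell_i^t$ is added to the stock, so $k_i^{t+1}=r_i^t+\ell_i^t$.
\end{enumerate}
The benchmark $\OPT$ is a cheapest allocation of at most $s$ units, chosen with full knowledge of the instance.

\medskip\noindent\textbf{Standing model assumptions.}
As in \cite{NCYT26}, every site starts with $k_i^1=b_i$ and satisfies $w_i\leq pc_i$.
We write $a_i=w_i/c_i\in[0,p]$ for the cost per unit of a full shipment.

\section{Related Work}

\paragraph{Inventory control and unknown supply.}
One-warehouse multi-retailer systems \cite{Rou85} and lost-sales models \cite{Zip08} are classical subjects of inventory theory.
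Online allocation of a resource of unknown size has been studied for auctions \cite{MS06,BBR10} and for Adwords \cite{Udw21}.
We refer to \cite{NCYT26} for a comparison of \OSSA{} with earlier inventory and allocation models.

\paragraph{The original analysis.}
The model, the policy, the thresholds and the $4/3$ guarantee are all due to \cite{NCYT26}.
We also reuse several ideas from their proof: the upper bounds on local stock and on cumulative deliveries, the count of units at an empty hub, the payment of excess transport out of the penalty of $\OPT$, and a quadratic inequality.
Each takes only a few lines here and is derived where it is needed.

\paragraph{Queues and congestion games.}
Looking at the last stockout is a standard device.
It underlies the running-maximum formulas for the queueing recursion of Lindley \cite{Lin52} and Loynes \cite{Loy62}.
Our final estimate amounts to $xy\leq x^2+y^2/4$, which is also behind the $4/3$ price of anarchy of selfish routing with affine latencies \cite{RT02,CSS08}.

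\section{Proportional Online Allocation}

Let $D_i^t$, $L_i^t$ and $U_i^t$ be the total demand, deliveries and unmet demand at site $i$ in steps $1,\dots,t$, all zero for $t=0$.
We drop the superscript when $t=T$.
The cost at site $i$ is then $\transport_i+pU_i$, where $\transport_i=\sum_t w_i\lceil \ell_i^t/c_i\rceil$.
Every unit a site has held was either used or is still in stock, so any allocation satisfies
\begin{equation}
\label{eq:conservation}
U_i^t \;=\; D_i^t-(b_i+L_i^{t-1}-r_i^t) \;=\; D_i^t-(b_i+L_i^{t}-k_i^{t+1}).
\end{equation}

\noindent\textbf{Three facts about the offline optimum.}
From now on, starred quantities refer to $\OPT$ and unstarred ones to \GPA{}.
All we use about $\OPT$ is
\begin{equation}
\label{eq:opt}
D_i\leq L_i^\star+U_i^\star+b_i,
\qquad
\sum_{i\in[n]}L_i^\star\leq s,
\qquad
\cost(\OPT)\geq\sum_{i\in[n]}\bigl(a_iL_i^\star+pU_i^\star\bigr).
\end{equation}
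These follow from \eqref{eq:conservation}, the supply limit, and $\lceil x\rceil\geq x$, respectively.

\medskip\noindent\textbf{The threshold-proportional policy.}
Algorithm~\ref{alg:gpa} restates \GPA{}.
Its rounding ensures that every request satisfies
\begin{equation}
\label{eq:request}
b_i\;\leq\; r_i^t+c_iq_i^t\;\leq\; b_i+c_i.
\end{equation}

\begin{algorithm}[htb]
\caption{$\bar\gamma$-Proportional Allocation (\GPA{}) \cite{NCYT26}}
\label{alg:gpa}
\begin{algorithmic}[1]
\Statex \textbf{Input:} thresholds $\bar\gamma=(\gamma_1,\dots,\gamma_n)\in[0,1]^n$
\For{each step $t$, after its demand has been served}
  \For{each site $i$ with $r_i^t<b_i$ and $L_i^{t-1}\leq\gamma_iD_i^t$}
    \State Request $q_i^t=\lceil (b_i-r_i^t)/c_i\rceil$ full shipments
    \State Receive $\ell_i^t=\min\{c_iq_i^t,\ \text{supply left at the hub}\}$ \Comment{Other sites get $\ell_i^t=0$}
  \EndFor
\EndFor
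\end{algorithmic}
\end{algorithm}

The next two lemmas bound the two parts of the cost in terms of $L_i^\star$ and $U_i^\star$.
Both hold for all $\bar\gamma\in[0,1]^n$, whether or not the hub runs out.

\begin{restatable}[Transport]{lemma}{transportlemma}
\label{lem:transport}
At each site $i$, \GPA{} has
$\transport_i\leq a_i\gamma_i(L_i^\star+U_i^\star)+p(2b_i+c_i)$.
\end{restatable}

\begin{restatable}[Unmet demand]{lemma}{unmetlemma}
\label{lem:unmet}
The unmet demand of \GPA{} satisfies
\[
\sum_{i\in[n]}U_i\leq\sum_{i\in[n]}\bigl(U_i^\star+(1-\gamma_i)L_i^\star+b_i+c_i\bigr).
\]
\end{restatable}

For intuition, ignore the terms $b_i$ and $c_i$.
Lemma~\ref{lem:transport} says that \GPA{} ships at most $\gamma_iD_i$ units to site $i$.
Lemma~\ref{lem:unmet} says that it serves at least $\sum_i\gamma_iL_i^\star$ units in total.
The reason is that it serves either all $s$ units of supply or $\gamma_iD_i$ units at every site, and $\sum_i\gamma_iL_i^\star$ is a lower bound on both totals.

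\section{Advice-free OSSA}

Adding the two bounds charges the cost of \GPA{}, up to the additive terms, as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
A unit at site $i$ that & costs $\OPT$ at least & and is charged\\
\midrule
$\OPT$ loses & $p$ & $a_i\gamma_i+p$\\
$\OPT$ ships & $a_i$ & $a_i\gamma_i+p(1-\gamma_i)$\\
\bottomrule
\end{tabular}
\end{center}

The largest threshold that keeps the first row within a factor $4/3$ is $\gamma_i=\min\{1,\frac{p}{3a_i}\}$, where such minima are read as $1$ when $a_i=0$.
Completing a square shows that it does the same for the second row.

\begin{restatable}{theorem}{maintheorem}
\label{thm:main}
On every \OSSA{} instance, the thresholds $\gamma_i=\min\{1,\frac{pc_i}{3w_i}\}$ give
\[
\cost(\GPA)\leq\frac43\cdot\cost(\OPT)+\sum_{i\in[n]}p(3b_i+2c_i).
\]
\end{restatable}

This implies \cite[Theorem~5]{NCYT26}, which is the same statement with the additive term $\sum_i 3p(b_i+c_i)$.

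\medskip\noindent\textbf{Lower bounds.}
Both rows of the table have ratio exactly $4/3$ when $a_i=p/2$.
A site with this unit cost drives the hard instance of \cite[Proposition~7]{NCYT26}, which shows that any smaller ratio forces an additive term linear in $s$, even for randomized algorithms.

\section{Learning-Augmented OSSA}

The learning-augmented policy of \cite{NCYT26} lets predictions select each threshold from an interval.
It is robust because every selection has a bounded ratio, and this too can be read from the table.

\begin{restatable}{corollary}{intervalcorollary}
\label{cor:interval}
Let $0<\lambda\leq\tau\leq1$, and suppose $\min\{1,\frac{\lambda p}{a_i}\}\leq\gamma_i\leq\min\{1,\frac{\tau p}{a_i}\}$ for all $i$.
Then the bound of Theorem~\ref{thm:main} holds with $\max\{1+\tau,\frac{(1+\lambda)^2}{4\lambda}\}$ in place of $\frac43$.
\end{restatable}

This is the ratio obtained by combining \cite[Lemmas~2 and~3]{NCYT26}.
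We do not revisit the consistency guarantee of that paper.

\section{Conclusion, discussions, and future directions}

The $4/3$ guarantee for \GPA{} follows from one bound on transport, one bound on unmet demand, and a comparison of two coefficients.
The argument also shows that the thresholds have some slack.
For example, a site with $a_i\geq 3p/4$ can use $\gamma_i=0$, and both rows of the table stay within $4/3$.

Lemma~\ref{lem:unmet} offsets losses at one site against losses at another, so it controls the penalty only because all sites share the same $p$.
Finding a weighted analogue for site-dependent penalties is a natural next step.

\appendix
\section{Deferred proofs}
\label{sec:proofs}

\subsection{Proofs for Sections 4 and 5}

\transportlemma*
\begin{proof}
If site $i$ receives nothing, its transport cost is zero.
Otherwise, let $t$ be the last step with $\ell_i^t>0$.
The hub was not empty before this delivery, so all earlier shipments were full. Hence
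\begin{align*}
\transport_i
&\leq a_i(L_i^{t-1}+c_iq_i^t)\\
&\leq a_i(\gamma_iD_i+b_i+c_i) \tag{By $L_i^{t-1}\leq\gamma_iD_i^t$ and \eqref{eq:request}}\\
&\leq a_i\gamma_i(L_i^\star+U_i^\star)+p(2b_i+c_i), \tag{By \eqref{eq:opt}, $\gamma_i\leq 1$ and $a_i\leq p$}
\end{align*}
as claimed.
\end{proof}

\unmetlemma*
\begin{proof}
Suppose the hub ends empty, so that $\sum_iL_i=s\geq\sum_iL_i^\star$.
The stock at site $i$ starts at $b_i$ and rises only through deliveries, so by \eqref{eq:request} it never exceeds $b_i+c_i$.
Then \eqref{eq:conservation} at $t=T$ and \eqref{eq:opt} give
\[
U_i\;\leq\; D_i-L_i+c_i\;\leq\; U_i^\star+(L_i^\star-L_i)+b_i+c_i .
\]
Summing over $i$ proves the claim, since $\sum_i(L_i^\star-L_i)\leq0\leq\sum_i(1-\gamma_i)L_i^\star$.

Otherwise, every request is filled completely.
By \eqref{eq:opt}, it is enough to show $U_i\leq(1-\gamma_i)D_i$ at each site with $U_i>0$.
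Let $t$ be the last step with $d_i^t>k_i^t$.
Then $k_i^t<b_i$, so $t\geq2$.
A request in step $t-1$ would have made $k_i^t\geq b_i$ by \eqref{eq:request}, so none was placed, even though $r_i^{t-1}\leq k_i^t<b_i$.
The threshold must therefore have blocked it, which means $L_i^{t-1}=L_i^{t-2}>\gamma_iD_i^{t-1}$.
Since nothing is lost after step $t$,
\begin{align*}
U_i
&=D_i^t-b_i-L_i^{t-1} \tag{By \eqref{eq:conservation} with $r_i^t=0$}\\
&\leq D_i^{t-1}-L_i^{t-1} \tag{Since $d_i^t\leq b_i$}\\
&\leq(1-\gamma_i)D_i, \tag{Since $L_i^{t-1}>\gamma_iD_i^{t-1}$ and $D_i^{t-1}\leq D_i$}
\end{align*}
as required.
\end{proof}

\maintheorem*
\begin{proof}
Sum Lemma~\ref{lem:transport} over the sites and add $p$ times Lemma~\ref{lem:unmet}:
\begin{equation}
\label{eq:charge}
\cost(\GPA)\leq\sum_{i\in[n]}\Bigl[\bigl(a_i\gamma_i+p\bigr)U_i^\star+\bigl(a_i\gamma_i+p(1-\gamma_i)\bigr)L_i^\star+p(3b_i+2c_i)\Bigr].
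\end{equation}
Since $a_i\gamma_i\leq p/3$, the coefficient of $U_i^\star$ is at most $\frac43p$.
The coefficient of $L_i^\star$ is $a_i$ if $\gamma_i=1$.
Otherwise $\gamma_i=\frac{p}{3a_i}$, and that coefficient is
\[
\frac{4p}{3}-\frac{p^2}{3a_i}\;=\;\frac43a_i-\frac{(2a_i-p)^2}{3a_i}\;\leq\;\frac43a_i .
\]
The lower bound on $\cost(\OPT)$ in \eqref{eq:opt} now gives the theorem.
\end{proof}

\subsection{Proof for Section 6}

\intervalcorollary*
\begin{proof}
Inequality \eqref{eq:charge} holds for all thresholds.
The coefficient of $U_i^\star$ is now at most $(1+\tau)p$.
The coefficient of $L_i^\star$ is $p-\gamma_i(p-a_i)$, which equals $a_i$ if $\gamma_i=1$.
Otherwise $\gamma_i\geq\lambda p/a_i$, so by $a_i\leq p$ and the AM--GM inequality it is at most
$(1+\lambda)p-\frac{\lambda p^2}{a_i}\leq\frac{(1+\lambda)^2}{4\lambda}\,a_i$.
We conclude by \eqref{eq:opt} as before.
\end{proof}

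\end{document}
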